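# Higher-order conditions for strict local minima with arbitrary cones and constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strict local minimizers of order $k$ for a problem in $n$ variables with a convex cone constraint and an arbitrary set constraint. We prove that every sequence converging to a point, and distinct from it, has a subsequence that polynomials cannot distinguish, up to order $k\ge2$, from a polynomial arc of multiplicity at most $n(2k-3)^{n-1}$. The bound is exact for $k=2$ and has the right order in $k$ for every $n$. This yields a Lagrangian sufficient condition for arbitrary data that contains the conditions of order $k$ of Jiménez and Novo. Under an error bound for the constraints, it is also necessary in two cases. In the first, the objective is $k$ times differentiable and the constraints are otherwise arbitrary. In the second, the objective is Lipschitz, the constraint map is $k$ times differentiable and the cone is polyhedral. For $k$ times differentiable data, no set constraint and any finite dimensional cone, the error bound also gives a characterization in terms of the Taylor polynomials and arcs tangent to the cone, with a larger bound on the multiplicity.

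**Keywords** Optimality conditions · Strict minimizer of higher order · Studniarski derivative · Tangent arcs

Growth conditions measure how firmly a minimum is attained. Let $f$ be a function on a normed space $X$, let $M\subset X$ and let $k\ge1$ be an integer. One calls $x_0\in M$ a strict local minimizer of order $k$, and writes $x_0\in\operatorname{Strl}(k,f,M)$, when for some $\alpha>0$

$$f(x)>f(x_0)+\alpha\|x-x_0\|^k\quad\text{for all }x\in M\setminus\{x_0\}\text{ near }x_0 .$$

Studniarski (1986) characterized these points in finite dimension by a directional derivative of the sum of $f$ and the indicator function of $M$; see also Ward (1994) and Ivanov (2016). That derivative does not separate the objective from the constraints. Jiménez and Novo (2008) gave conditions in terms of the data of problem (1) below. Their necessary conditions concern the directions that satisfy the linearized cone constraint strictly. Their sufficient conditions involve the boundary directions as well, and their examples show that the gap is real.

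For $k=2$ and smooth data, the usual remedy is to replace directions by parabolas. This closes the gap for second order regular sets (Bonnans et al. 1999). Penot (1998) added asymptotic second order tangent vectors to deal with general sets. Tangent sets of higher order were studied by Penot (2017) and Gorokhovik (2022). Cartis et al. (2019) obtain necessary conditions up to order three and describe the obstacles beyond it. Gortler et al. (2025) construct a fourth derivative test from a family of trajectories.

For semialgebraic data, minimality can be decided along curves (Pham 2020), and the curve selection lemma comes with bounds that depend on the degrees of the data (Jelonek and Kurdyka 2014; Basu and Roy 2018). For general data there may be no curve to select. In Example 3.7, which has polynomial data and two power cones, every feasible analytic arc shows quadratic growth at a point that is not a local minimizer.

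Here arcs are used in a different way. They need not be feasible, or even feasible up to order $k$. They only have to reproduce the behavior of polynomials along a sequence. Theorem 3.1 shows that one finite dimensional family of arcs, depending only on $X$ and $k$, does this for all sequences. Theorem 3.2 is the resulting sufficient condition, and it assumes only that $X$ is finite dimensional. Corollary 3.4 gives the converses announced in the abstract, all under an error bound. Its parts (a) and (c) require no semialgebraicity or second order regularity of the cone, and its parts (a) and (b) allow any constraint set. Proposition 3.6 shows how sharp the bound on the multiplicity is.

## 1 Notations and preliminaries

Throughout, $X$ is a normed space of finite dimension $n\ge1$ and $Y$ is a normed space. We are given a convex cone $K\subset Y$, a set $Q\subset X$ and maps $f:X\to\mathbb R\cup\{+\infty\}$, $g:X\to Y$. The problem is

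$$\operatorname{Min} f(x)\quad\text{subject to}\quad g(x)\in-K,\quad x\in Q. \tag{1}$$

Put $G=g^{-1}(-K)$ and $M=G\cap Q$, and fix $x_0\in M$ with $f(x_0)$ finite. We write $I_Q$ for the indicator function of $Q$, $T(Q,x_0)$ for its contingent cone, and $K^+$ for the positive polar cone of $K$. Further,

$$\varphi(x)=\operatorname{dist}(g(x),-K),\qquad \Lambda=\{\mu\in K^+:\langle\mu,g(x_0)\rangle=0\},\qquad L_\mu=f+\langle\mu,g\rangle .$$

For a function $h$ finite at $x_0$, let

$$\Delta^kh(x)=\frac{h(x)-h(x_0)}{\|x-x_0\|^k},\qquad \underline d^kh(x_0,v)=\liminf_{(t,u)\to(0^+,v)}\frac{h(x_0+tu)-h(x_0)}{t^k}.$$

The latter is the lower Studniarski derivative. The growth modulus is

$$\alpha_k=\liminf_{x\to x_0,\ x\in M\setminus\{x_0\}}\Delta^kf(x),$$

with $\alpha_k=+\infty$ if $x_0$ is isolated in $M$. Thus $x_0\in\operatorname{Strl}(k,f,M)$ if and only if $\alpha_k>0$.

A map is *$k$-smooth* if it differs by $o(\|x-x_0\|^k)$ from a polynomial map of degree at most $k$ with the same value at $x_0$, its Taylor polynomial. Maps that are $k$ times Fréchet differentiable at $x_0$ are $k$-smooth.

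**Definition 1.1** Let $Z$ be a finite dimensional normed space.

(a) An *arc* at $z_0\in Z$ is a polynomial map $\gamma(t)=z_0+t^mv+O(t^{m+1})$ with $m\ge1$ and $v\ne0$. We call $m$ its *multiplicity* and $v$ its *tangent*.

(b) A sequence $z_j\to z_0$, $z_j\neq z_0$, *$k$-follows* $\gamma$ if, for every real polynomial $p$ on $Z$,

$$\lim_{j\to\infty}\frac{p(z_j)}{\|z_j-z_0\|^k}=\lim_{t\to0^+}\frac{p(\gamma(t))}{\|\gamma(t)-z_0\|^k}\quad\text{in }[-\infty,+\infty]. \tag{2}$$

The limit on the right always exists, and only the terms of $p$ of degree at most $k$ in $z-z_0$ matter. The sequences $\gamma(t_j)$ with $t_j\to0^+$ follow $\gamma$, but so do many others.

For instance, take $k=2$ and a sequence tending to $0$ in the plane in the direction $(1,0)$. It follows $(t,ct^2)$ if $x_2/x_1^2\to c\in\mathbb R$, and it follows $(t^2,\pm t^3)$ if $x_2/x_1^2\to\pm\infty$. These two cases correspond to the two kinds of second order tangent vectors in Penot (1998).

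Arcs in $X$ are always taken at $x_0$ and with $\|v\|=1$. Set

$$N(n,1)=1,\qquad N(n,k)=n(2k-3)^{n-1}\quad(k\ge2).$$

We denote by $\Gamma_k$ the set of arcs in $X$ of multiplicity $m\le N(n,k)$ and degree at most $km$.

**Definition 1.2** (a) The lower and upper derivatives of order $k$ of $h$ along an arc $\gamma$ are

$$\underline D^kh(x_0,\gamma)=\inf\,\liminf_{j}\Delta^kh(x_j),\qquad \overline D^kh(x_0,\gamma)=\sup\,\limsup_{j}\Delta^kh(x_j),$$

where the infimum and supremum run over the sequences that $k$-follow $\gamma$.

(b) An arc $\gamma\in\Gamma_k$ is *admissible* if it is $k$-followed by a sequence $x_j\in Q$ with $\varphi(x_j)=o(\|x_j-x_0\|^k)$. The set of admissible arcs is $\mathcal A_k$.

**Lemma 1.3** *Let $\gamma$ be an arc in $X$ with multiplicity $m$ and tangent $v$.*

(i) *If $(x_j)$ $k$-follows $\gamma$, then $(x_j-x_0)/\|x_j-x_0\|\to v$. Hence $\underline d^kh(x_0,v)\le\underline D^kh(x_0,\gamma)$.*

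(ii) *If $h$ is $k$-smooth, both derivatives along $\gamma$ are equal to*
$$D^kh(x_0,\gamma):=\lim_{t\to0^+}\frac{h(\gamma(t))-h(x_0)}{t^{km}}.$$

(iii) *If $\gamma\in\mathcal A_k$, then $v\in T(Q,x_0)$. If also $g$ has a Hadamard derivative $dg(x_0,v)$, this derivative belongs to $\operatorname{cl}\operatorname{cone}(-K-g(x_0))$.*

*Proof* Take $x_0=0$.

(i) Let $w$ be a cluster point of $x_j/\|x_j\|$. For a linear functional $\ell$, (2) with $p=\ell^k$ gives $\ell(w)^k=\ell(v)^k$. Every functional that vanishes at $v$ therefore vanishes at $w$, so $w=\pm v$. If $\ell(v)>0$, then (2) with $p=\ell$ gives $\ell(x_j)>0$ for large $j$. Hence $w=v$.

(ii) Apply (2) to the Taylor polynomial of $h-h(0)$.

(iii) Let $(x_j)$ be as in Definition 1.2(b). The first claim follows from (i). For the second, choose $y_j\in-K$ with $g(x_j)-y_j=o(\|x_j\|)$. Then $(y_j-g(0))/\|x_j\|\to dg(0,v)$. □

We use the following standard facts about semialgebraic sets (Bochnak et al. 1998).

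- Quantifiers can be eliminated from formulas built with polynomial inequalities (Tarski–Seidenberg theorem).
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on $(0,s_0)$ is given near $0$, for some $m$, by a convergent Laurent series in $s^{1/m}$ with finitely many negative powers.

We also use the multihomogeneous Bézout theorem (Morgan and Sommese 1987). Consider a square system of complex polynomial equations whose unknowns are split into groups of sizes $n_1,\dots,n_r$. If equation $i$ has degree at most $d_{il}$ in group $l$, then the number of isolated solutions is at most the coefficient of $\xi_1^{n_1}\cdots\xi_r^{n_r}$ in $\prod_i\sum_ld_{il}\xi_l$.

## 2 Necessary conditions

The conditions of this section cover the boundary directions too. They use two hypotheses.

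**(H1)** There is $\kappa>0$ such that $\operatorname{dist}(x,M)\le\kappa\varphi(x)$ for all $x\in Q$ near $x_0$.

**(H2)** $f=f_1+o(\|x-x_0\|^k)$, where $f_1$ is Lipschitz near $x_0$ and $f_1(x_0)=f(x_0)$.

The error bound (H1) is the usual metric subregularity condition, and it is trivial when $G=X$. Hypothesis (H2) holds if $f$ is Lipschitz near $x_0$ or $k$-smooth. We begin with the exact penalization argument of Clarke (1983, Proposition 2.4.3).

**Lemma 2.1** *Assume* (H1) *and* (H2). *For each real $\beta<\alpha_k$ there is $\rho>0$ such that*

$$f(x)-f(x_0)+\rho\varphi(x)\ge\beta\|x-x_0\|^k\quad\text{for all }x\in Q\text{ near }x_0. \tag{3}$$

*Proof* Take $\beta<\beta'<\alpha_k$ and put $h=f_1-f(x_0)-\beta'\|\cdot-x_0\|^k$. On some ball $B(x_0,3\delta)$, the function $h$ is Lipschitz with a constant $c$ and is nonnegative at the points of $M$. For $x\in B(x_0,\delta)$, only the points of $M$ in the larger ball matter for $\operatorname{dist}(x,M)$. Hence $h(x)\ge-c\operatorname{dist}(x,M)\ge-c\kappa\varphi(x)$ for $x\in Q$ near $x_0$. Since $|f-f_1|\le(\beta'-\beta)\|\cdot-x_0\|^k$ near $x_0$, (3) follows. □

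**Theorem 2.2** *Assume* (H1) *and* (H2). *Then $\overline D^kf(x_0,\gamma)\ge\alpha_k$ for all $\gamma\in\mathcal A_k$.*

*Proof* Evaluate (3) on a sequence as in Definition 1.2(b), divide by $\|x_j-x_0\|^k$, and let first $j\to\infty$ and then $\beta\uparrow\alpha_k$. □

With finitely many smooth inequalities and equalities, the lower derivative can be used, although $f$ is nonsmooth and $Q$ is arbitrary.

**Theorem 2.3** *Assume* (H1) *and* (H2). *Let $Y$ be finite dimensional, $K$ polyhedral and $g$ $k$-smooth.*

(i) *$\underline D^k(f+I_Q)(x_0,\gamma)\ge\alpha_k$ for all $\gamma\in\mathcal A_k$.*

(ii) *If $x_0\in\operatorname{Strl}(k,f,M)$, there is a finite set $\Lambda_0\subset\Lambda$ such that every $\gamma\in\Gamma_k$, admissible or not, satisfies $\underline D^k(L_\mu+I_Q)(x_0,\gamma)>0$ for some $\mu\in\Lambda_0$.*

*Proof* Write $K=\{y:\langle\mu_i,y\rangle\ge0,\ i=1,\dots,l\}$. Let $\Lambda_1\subset\Lambda$ consist of $0$ and those $\mu_i$ that vanish at $g(x_0)$. By Hoffman (1952), the distance to $-K$ is at most a constant times the largest violation of its defining inequalities. As $g$ is continuous at $x_0$, there is $c>0$ such that

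$$\varphi(x)\le c\max_{\mu\in\Lambda_1}\langle\mu,g(x)\rangle\quad\text{near }x_0. \tag{4}$$

(i) For $\mu\in\Lambda_1$ we have $\langle\mu,g\rangle\le\|\mu\|\varphi$. Admissibility and Lemma 1.3(ii) thus give $D^k\langle\mu,g\rangle(x_0,\gamma)\le0$. By (4), *every* sequence that $k$-follows $\gamma$ satisfies $\varphi(x_j)=o(\|x_j-x_0\|^k)$. Apply (3) to its terms in $Q$ and let $\beta\uparrow\alpha_k$.

(ii) Take $\beta>0$ and $\rho$ as in (3), and put $\Lambda_0=\rho c\Lambda_1$. By (3) and (4),
$$\max_{\mu\in\Lambda_0}\Delta^kL_\mu(x)\ge\beta\quad\text{for }x\in Q\setminus\{x_0\}\text{ near }x_0 .$$
Let $P$ be the Taylor polynomial of $g$. Among the finitely many polynomials $t\mapsto\langle\mu,P(\gamma(t))\rangle$, $\mu\in\Lambda_0$, one is the largest for all small $t>0$. Call its multiplier $\bar\mu$. Then $D^k\langle\bar\mu-\mu,g\rangle(x_0,\gamma)\ge0$ for all $\mu\in\Lambda_0$. Along any sequence that $k$-follows $\gamma$ we obtain
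$$\Delta^kL_{\bar\mu}(x_j)\ge\max_{\mu\in\Lambda_0}\Delta^kL_\mu(x_j)-o(1).$$
Therefore $\underline D^k(L_{\bar\mu}+I_Q)(x_0,\gamma)\ge\beta$. □

We return to an arbitrary cone and separate its geometry from the map $g$, as second order tangent sets do for $k=2$. Let $Y$ be finite dimensional and $q\ge k$. Define $T^{k,q}(-K,y_0)$ as the set of arcs at $(0,y_0)$ in $\mathbb R\times Y$ that are $q$-followed by a sequence $(s_j,y_j)$ with

$$s_j>0,\qquad\operatorname{dist}(y_j,-K)=o(s_j^k). \tag{5}$$

This set involves neither $f$ nor $g$. Suppose that $f$ and $g$ are $k$-smooth, and let $P$ be the Taylor polynomial of $g$. To an arc $\gamma$ of multiplicity $m$ in $X$ we associate the arc $\hat\gamma(t)=(t^m,P(\gamma(t)))$, which also has multiplicity $m$. Consider the condition

$$D^kf(x_0,\gamma)>0\quad\text{for all }\gamma\in\Gamma_q\text{ with }\hat\gamma\in T^{k,q}(-K,g(x_0)). \tag{6}$$

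**Theorem 2.4** *Let $Y$ be finite dimensional. There is an integer $q\ge k$, depending only on $n$, $k$ and $\dim Y$, with the following property. If $Q=X$, $f$ and $g$ are $k$-smooth,* (H1) *holds and $x_0\in\operatorname{Strl}(k,f,M)$, then* (6) *holds.*

*Proof* Assume $x_0=0$ and $f(0)=0$, and let $F$ be the Taylor polynomial of $f$. Fix coordinates in $X$ and $Y$, and write $|\cdot|$ for the maximum norms. For $v\in X$ and $\varepsilon>0$, let $S$ be the set of $(s,y)$ with $s>0$ for which some $x\in X$ satisfies

$$|x-sv|\le\varepsilon s,\qquad F(x)\le\varepsilon s^k,\qquad|P(x)-y|\le\varepsilon s^k. \tag{7}$$

Eliminate $x$, treating $v$, $\varepsilon$ and the coefficients of $F$ and $P$ as additional variables. It follows that membership in $S$ is determined by the signs of a finite family $\mathcal R$ of nonzero polynomials in $(s,y)$. Their degrees are at most a number $r\ge1$ that depends only on $n$, $k$ and $\dim Y$. We take $q=kr$.

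Suppose that (6) fails for an arc $\gamma$ with multiplicity $m$ and tangent $v$. Let $(s_j,y_j)$ be a sequence that $q$-follows $\hat\gamma$ and satisfies (5). Fix $\varepsilon>0$ and form $S$ and $\mathcal R$.

For $R\in\mathcal R$, let $b$ be its degree in $y$ and $R^*$ its part that is homogeneous of degree $b$ in $y$. Choose $e\in Y$, $|e|\le1$, such that none of the polynomials $R^*(\cdot,e)$ is identically zero. This excludes only a proper algebraic subset of $Y$. Put

$$R_\sigma(s,y)=R(s,y+\sigma s^ke).$$

This is a polynomial of degree $b$ in $\sigma$. Its leading coefficient $s^{kb}R^*(s,e)$ vanishes at $s=0$ to order at most $kb+r-b\le q$. If $R_\sigma(\hat\gamma(t))=o(t^{qm})$ held for $b+1$ values of $\sigma$, Lagrange interpolation would make this coefficient $o(s^q)$, which is impossible.

We can therefore fix $\sigma\in(0,\varepsilon)$ such that none of the $R_\sigma(\hat\gamma(t))$, $R\in\mathcal R$, is $o(t^{qm})$. By (2) with exponent $q$, the sign of $R_\sigma(s_j,y_j)$ for large $j$ is the sign of $R_\sigma(\hat\gamma(t))$ for small $t>0$.

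Since $D^kf(0,\gamma)\le0$, the choice $x=\gamma(t)$ in (7) shows that $(t^m,P(\gamma(t))+\sigma t^{km}e)\in S$ for small $t>0$. Hence $(s_j,y_j+\sigma s_j^ke)\in S$ for large $j$. So there are points $x_j$ with

$$|x_j-s_jv|\le\varepsilon s_j,\qquad f(x_j)\le(\varepsilon+o(1))s_j^k,\qquad\varphi(x_j)\le(c\varepsilon+o(1))s_j^k, \tag{8}$$

where $c$ depends only on the norm and coordinates of $Y$. For small $\varepsilon$ we have $\|x_j\|\ge s_j/2$. Now (3), with $\beta>0$, gives $2^{-k}\beta\le(1+\rho c)\varepsilon$. This is false for small $\varepsilon$. □

**Remark 2.5** (1) Theorems 2.2 and 2.3 correspond to Theorems 2.1 and 2.2 of Jiménez and Novo (2008). Those results hold in any normed space without (H1) and (H2), but only for directions with $dg(x_0,v)\in\operatorname{int}\operatorname{cone}(-K-g(x_0))$. Here boundary directions are included, and $K$ may have empty interior.

(2) In the last proof, the semialgebraic set $S$ is built from the Taylor polynomials alone. No property of $K$ is used. Theorem 2.4, and Theorem 3.3 below, remain valid for any subset $K$ of $Y$.

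## 3 Sufficient conditions

The classical sufficient conditions rest on the compactness of the unit sphere. We first prove its counterpart of order $k$.

Several ingredients of the proof are known. Step 1 is the lexicographic description of an ordered vector space (Hausner and Wendel 1952). Counting critical points by Bézout's theorem is a standard device; see Kollár (1999) and Nie and Ranestad (2009). Truncated arcs of bounded degree appear in Jelonek and Kurdyka (2014). What has to be shown here is that a single arc of controlled multiplicity serves for all polynomials at once, for an arbitrary sequence.

**Theorem 3.1** *Every sequence $x_j\to x_0$, $x_j\ne x_0$, has a subsequence that $k$-follows an arc $\gamma\in\Gamma_k$. The arc can be chosen so that $\ell(\gamma(t)-x_0)=t^m$ for some linear functional $\ell$, where $m$ is its multiplicity.*

*Proof* Let $x_0=0$. We pass to subsequences without changing notation, and assume $x_j/\|x_j\|\to v$. If $k=1$ or $n=1$, the arc $tv$ works. So let $d=k-1\ge1$ and $\nu=n-1\ge1$.

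In a basis with first vector $v$, write the points with positive first coordinate as $x=(s,su)$, with $u\in\mathbb R^\nu$. Then $x_j=(s_j,s_ju^j)$ with $s_j\to0^+$ and $u^j\to0$. Moreover $\|x\|/s\to1$ as $u\to0$.

Let $V$ be the space spanned by $s^k$ and the polynomials in $x$ of degree at most $d$. Every polynomial in $x$ differs from an element of $V$ by a term that is $o(s^k)$ as $(s,u)\to0$. It is therefore enough to match the limits of $p/s^k$ for $p\in V$. As polynomials in $(s,u)$, the elements of $V$ have degree at most $d$ in $u$.

*Step 1: reduction to finitely many relations.* We claim that $V$ has a basis $b_1,\dots,b_r,c_1,\dots,c_l$, with $b_r=s^k$, such that along a subsequence

$$u\to0,\qquad b_i>0,\qquad b_{i+1}/b_i\to0\ \ (i<r),\qquad c_i/s^k\to0. \tag{9}$$

Start with $W=V$, and consider the linear functionals $E_j(p)=p(x_j)/s_j^k$ on $W$. If they are unbounded, we may assume $\|E_j\|\to\infty$ and $E_j/\|E_j\|\to E\ne0$. Then $E(s^k)=0$. Take as the next $b_i$ an element of $W$ with $E(b_i)=1$. It satisfies $b_i(x_j)>0$ for large $j$, and $p(x_j)/b_i(x_j)\to0$ for all $p\in\ker E$. Replace $W$ by $\ker E$ and repeat.

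The dimension drops each time and $s^k$ stays in $W$, so eventually the $E_j$ are bounded on $W$. We may then assume $E_j\to E$, with $E(s^k)=1$. Take $b_r=s^k$ and a basis $c_1,\dots,c_l$ of $\ker E$. This proves the claim.

The relations (9) determine $\lim p/s^k$ for each $p=\sum\beta_ib_i+\sum\beta_i'c_i$ in $V$. If one of $\beta_1,\dots,\beta_{r-1}$ is nonzero, the limit is infinite with the sign of the first such coefficient. Otherwise it is $\beta_r$. So it suffices to realize (9) along a suitable curve.

*Step 2: an auxiliary problem.* Let $(A_i,B_i)$, $i\in J$, be the list of all pairs

$$(b_{i+1},b_i),\qquad(\pm c_i,s^k),\qquad(\pm u_i,1),$$

regarded as polynomials in $(s,u)$. Their coefficients generate a countable field $\mathbb F\subset\mathbb R$. For $i\in J$ choose $\delta_i\in(1,2)$ and $\omega_i\in(0,1/\nu)^\nu$ so that the family $\Omega$ of all the $\delta_i$ and all coordinates of the $\omega_i$ is algebraically independent over $\mathbb F$. For $s>0$ define

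$$h_i(s,u,\varepsilon)=A_i+s^{k+1}(\delta_i+\langle\omega_i,u\rangle)-\varepsilon B_i,$$
$$Z(s)=\{(u,\varepsilon)\in[-1,1]^\nu\times[0,1]:h_i(s,u,\varepsilon)\le0\ \text{for all }i\in J\}.$$

On this box the middle term of $h_i$ lies in $(0,3s^{k+1})$. Hence $A_i<\varepsilon B_i$ on $Z(s)$. Using descending induction from $b_r>0$ for the last inequalities, we get

$$|u_i|<\varepsilon,\qquad|c_i|<\varepsilon s^k,\qquad0<b_{i+1}<\varepsilon b_i\qquad\text{on }Z(s). \tag{10}$$

Along our sequence, (9) gives $A_i/B_i\to0$, and $B_i\ge s_j^k$ for large $j$. So there are $\varepsilon_j\to0^+$ with $(u^j,\varepsilon_j)\in Z(s_j)$ for large $j$. The semialgebraic set $\{s>0:Z(s)\ne\emptyset\}$ therefore contains an interval $(0,s_0)$.

Each $Z(s)$ is compact. Choose semialgebraically a point $(u(s),\varepsilon(s))\in Z(s)$ at which $\varepsilon$ is least. The function $\varepsilon(s)$ has a limit at $0^+$, and this limit is $0$ because $\varepsilon(s_j)\le\varepsilon_j$. By (10), the curve $s\mapsto(s,u(s))$ satisfies (9).

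*Step 3: ramification produces complex solutions.* For small $s$, (10) shows that $(u(s),\varepsilon(s))$ is interior to the box. There is no vector $w$ with $\langle\nabla_uh_i,w\rangle<0$ for all active indices $i$. Indeed, a small move of $u$ along such a $w$ would make all inequalities strict, and $\varepsilon$ could then be lowered. Thus $0$ is in the convex hull of the active gradients.

By Carathéodory's theorem there are a set $J_0\subset J$ with $a+1\le\nu+1$ elements, an index $i_0\in J_0$, and numbers $\lambda_i$ with $\lambda_{i_0}=1$, such that

$$h_i(s,u,\varepsilon)=0\quad(i\in J_0),\qquad\sum_{i\in J_0}\lambda_i\nabla_uh_i(s,u,\varepsilon)=0 \tag{11}$$

at $(u(s),\varepsilon(s))$. There are finitely many pairs $(J_0,i_0)$, and each works on a semialgebraic set of values of $s$. Hence one pair works for all small $s$, and the remaining $a$ multipliers can be chosen as a semialgebraic function $\lambda(s)$.

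For fixed $s$, (11) is a square system in the $\nu+1+a$ unknowns $z=(u,\varepsilon,\lambda)$. Put $z(s)=(u(s),\varepsilon(s),\lambda(s))$. Let $m$ be the least positive integer such that $z(t^m)=\zeta(t)$ for small $t>0$, with $\zeta$ a convergent Laurent series.

The $m$ series $\zeta(\theta t)$, $\theta^m=1$, are pairwise distinct. Otherwise all exponents in $\zeta$ would be multiples of a divisor of $m$ greater than $1$, against the minimality of $m$. Their values are then pairwise distinct for all small $t>0$. By the identity theorem, each of them solves (11) with $s=t^m$. Thus (11) has at least $m$ complex solutions for every small $s>0$.

*Step 4: counting the solutions.* Fix such an $s$ that is rational, and let $z$ be any complex solution of (11). The gradient equations express the $\nu$ coordinates of $\omega_{i_0}$ as polynomials over $\mathbb F$ in $z$ and the other $\omega_i$. The equations $h_i=0$ then do the same for the $a+1$ numbers $\delta_i$, $i\in J_0$.

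Since $z$ has $\nu+1+a$ coordinates, the field $\mathbb F(\Omega,z)$ is generated over $\mathbb F$ by $|\Omega|$ elements. As $\Omega$ is algebraically independent, $z$ is algebraic over the countable field $\mathbb F(\Omega)$. The solution set of (11) is thus a countable complex algebraic set, and so it is finite.

In the groups $u$, $\varepsilon$, $\lambda$, the first $a+1$ equations have degrees at most $(d,1,0)$, and the other $\nu$ have degrees at most $(d-1,1,1)$. Hence $m$ is at most the coefficient of $\xi_1^\nu\xi_2\xi_3^a$ in

$$(d\xi_1+\xi_2)^{a+1}\big((d-1)\xi_1+\xi_2+\xi_3\big)^\nu .$$

Put $\tau_i=\binom\nu i d^i(d-1)^{\nu-i}$ for $0\le i\le\nu$, with $0^0=1$, and $\tau_{\nu+1}=0$. Taking $\xi_2$ from the first factor contributes $(a+1)\tau_a$. Taking it from the second contributes $(a+1)\tau_{a+1}$, because $(\nu-a)\binom\nu a=(a+1)\binom\nu{a+1}$. Therefore

$$m\le(a+1)(\tau_a+\tau_{a+1})\le(\nu+1)(2d-1)^\nu=N(n,k).$$

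*Step 5: truncation.* The Laurent series $u(t^m)$ tends to $0$, so it is a power series without constant term. Thus $\tilde\gamma(t)=(t^m,t^mu(t^m))=t^mv+O(t^{m+1})$ is analytic and satisfies (9). Let $\gamma$ be its Taylor polynomial of degree $km$. For every polynomial $p$ we have $p(\gamma(t))-p(\tilde\gamma(t))=O(t^{km+1})$. Hence $\gamma\in\Gamma_k$ satisfies (2), and its first coordinate is $t^m$. □

The next theorem makes no regularity assumption on $f$, $g$ or $Q$, and allows any convex cone in any normed space $Y$.

**Theorem 3.2** *Let $k\ge1$. Suppose that for every $\gamma\in\mathcal A_k$ whose tangent $v$ satisfies $\underline d^1f(x_0,v)\le0$ there is $\mu\in\Lambda$ with*

$$\underline D^k(L_\mu+I_Q)(x_0,\gamma)>0. \tag{12}$$

*Then $x_0\in\operatorname{Strl}(k,f,M)$.*

*Proof* We may suppose $\alpha_k<+\infty$. Choose $x_j\in M\setminus\{x_0\}$ with $x_j\to x_0$ and $\Delta^kf(x_j)\to\alpha_k$. By Theorem 3.1 we may assume that $(x_j)$ $k$-follows some $\gamma\in\Gamma_k$. This arc is admissible because $\varphi(x_j)=0$. For $\mu\in\Lambda$ we have $L_\mu\le f$ on $M$, with equality at $x_0$. Therefore

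$$\underline D^k(L_\mu+I_Q)(x_0,\gamma)\le\alpha_k\quad\text{for all }\mu\in\Lambda. \tag{13}$$

If $\alpha_k\le0$, then $\limsup_j\Delta^1f(x_j)\le0$, and Lemma 1.3(i) gives $\underline d^1f(x_0,v)\le0$. Then (13) contradicts (12). □

**Theorem 3.3** *Let $Y$ be finite dimensional, $Q=X$, and $f$ and $g$ $k$-smooth. If* (6) *holds for some $q\ge k$, then $x_0\in\operatorname{Strl}(k,f,M)$.*

*Proof* Let $x_0=0$. If the conclusion fails, there are $x_j\in G\setminus\{0\}$ with $x_j\to0$ and $\Delta^kf(x_j)\to\alpha_k\le0$. By Theorem 3.1 we may assume that $(x_j)$ $q$-follows an arc $\gamma\in\Gamma_q$ with tangent $v$ and $\ell(\gamma(t))=t^m$. In particular $\ell(v)=1$. Applying (2) with exponent $q$ to $p\,\ell^{q-k}$ shows that $(x_j)$ also $k$-follows $\gamma$. Hence $D^kf(0,\gamma)\le0$.

The polynomial map $\Phi=(\ell,P)$ satisfies $\Phi\circ\gamma=\hat\gamma$. Both along $(x_j)$ and along $\gamma$, the quotient $\|\Phi(x)-\Phi(0)\|/\|x\|$ tends to $\|\nabla\Phi(0)v\|>0$. Applying (2) with exponent $q$ to $p\circ\Phi$, we see that $(s_j,y_j)=\Phi(x_j)$ $q$-follows $\hat\gamma$. Finally, $s_j>0$ for large $j$ and
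$$\operatorname{dist}(y_j,-K)\le\|P(x_j)-g(x_j)\|=o(s_j^k).$$
So $\hat\gamma\in T^{k,q}(-K,g(0))$, which contradicts (6). □

We now combine the two sections. A minimum over the empty set is $+\infty$.

**Corollary 3.4** *Assume* (H1).

(a) *Let $f$ be $k$-smooth. Then*
$$\alpha_k=\min_{\gamma\in\mathcal A_k}D^kf(x_0,\gamma).$$
*In particular, $x_0\in\operatorname{Strl}(k,f,M)$ if and only if $D^kf(x_0,\gamma)>0$ for all $\gamma\in\mathcal A_k$.*

(b) *Assume* (H2), *and let $Y$ be finite dimensional, $K$ polyhedral and $g$ $k$-smooth. Then*
$$\alpha_k=\min_{\gamma\in\mathcal A_k}\underline D^k(f+I_Q)(x_0,\gamma).$$
*Moreover, $x_0\in\operatorname{Strl}(k,f,M)$ if and only if every $\gamma\in\Gamma_k$ satisfies* (12) *for some $\mu\in\Lambda$.*

(c) *Let $Y$ be finite dimensional, $Q=X$, $f$ and $g$ $k$-smooth, and $q$ as in Theorem 2.4. Then $x_0\in\operatorname{Strl}(k,f,M)$ if and only if* (6) *holds.*

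*In cases* (a) *and* (b), *the hypothesis of Theorem 3.2 is necessary as well as sufficient.*

*Proof* By Theorems 2.2 and 2.3(i), every value in the two minima is at least $\alpha_k$. If $\alpha_k<+\infty$, (13) with $\mu=0$ shows that $\alpha_k$ is attained; in (a) we use $D^kf\le\underline D^k(f+I_Q)$. The equivalence in (b) follows from Theorems 2.3(ii) and 3.2. Part (c) follows from Theorems 2.4 and 3.3. For the last assertion take $\mu=0$. □

**Remark 3.5** (1) By Lemma 1.3(i) and (iii), the hypothesis of each of Theorems 3.1, 3.2 and 3.5 of Jiménez and Novo (2008) implies that of our Theorem 3.2. So does the hypothesis of their Theorem 3.6. There, convexity of $Q$ and their condition (8) give $2\underline d^2(L_\mu+I_Q)(x_0,v)\ge\underline d_r^2L_\mu(x_0,v)>0$, in their notation.

(2) Theorem 3.1, applied to a sequence realizing the lower limit, shows that for $\|v\|=1$
$$\underline d^kh(x_0,v)=\min\{\underline D^kh(x_0,\gamma):\gamma\in\Gamma_k\text{ has tangent }v\}.$$
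The earlier conditions therefore ask one multiplier to work for all arcs with a given tangent. Theorem 3.2 discards the inadmissible arcs and lets the multiplier depend on the arc.

(3) In the setting of Corollary 3.4(c) without (H1), condition (6) holds if and only if $x_0$ is a strict local minimizer of order $k$ for *every* $k$-smooth constraint map with Taylor polynomial $P$. One implication is Theorem 3.3. Conversely, if (6) fails, (8) with $\varepsilon\to0$ yields distinct points $x_j\to x_0$ with $\limsup_j\Delta^kf(x_j)\le0$ and $\varphi(x_j)=o(\|x_j-x_0\|^k)$. Changing $g$ at these points by $o(\|x_j-x_0\|^k)$ makes them feasible. So, for $k$-smooth data, no sufficient condition that uses only $K$ and the Taylor polynomials is weaker than (6).

The next lower bound applies to any test by arcs, however its arcs are chosen. Its chain of monomials is modeled on the usual extremal examples for Łojasiewicz exponents (see Kollár 1999).

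**Proposition 3.6** *Let $n,k\ge2$. There is a closed set $Q\subset\mathbb R^n$ containing $x_0=0$ with the following property. Let $\mathcal B$ be a family of arcs such that, for every polynomial $f$,*
$$0\in\operatorname{Strl}(k,f,Q)\iff D^kf(0,\gamma)>0\ \text{ for all }\gamma\in\mathcal B .$$
*Then $\mathcal B$ is nonempty, and each of its arcs has multiplicity at least $\sum_{i=0}^{n-1}(k-1)^i$.*

*Proof* Let $d=k-1$ and $\nu=n-1$. Denote the coordinates by $s,y_1,\dots,y_\nu$, and put $y_0=s^2$. Define $w_\nu=1$ and $w_{i-1}=dw_i+1$, so that $w_0=1+d+\dots+d^\nu$. Take

$$Q=\{(t^{w_0},t^{w_0+w_1},\dots,t^{w_0+w_\nu}):t\ge0\}.$$

The function $f=0$ shows that $\mathcal B\ne\emptyset$. For $C>0$ and $1\le i\le\nu$, consider

$$y_i,\qquad s-Cy_i,\qquad y_i^d-Cs^{d-1}y_{i-1}.$$

On $Q$ their lowest terms are $t^{w_0+w_i}$, $t^{w_0}$ and $t^{d(w_0+w_i)}$. All three exponents are less than $kw_0$. So $0$ is a strict local minimizer of order $k$ on $Q$ for each of these polynomials. Each of them is therefore positive along any $\gamma\in\mathcal B$ for small $t>0$.

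Let $\gamma\in\mathcal B$ have multiplicity $m$. Since $C$ is arbitrary, the first two families show that, along $\gamma$, $s$ has order $m$ and $y_i$ has order $m+\sigma_i$ with an integer $\sigma_i\ge1$. Put $\sigma_0=m$. The third family gives $d(m+\sigma_i)<dm+\sigma_{i-1}$, that is, $\sigma_{i-1}\ge d\sigma_i+1$. Hence $m\ge w_0$. □

For this set $Q$ and $g=0$, Corollary 3.4(a) shows that $\mathcal A_k$ is such a family. Taking $f=0$, we see that Theorems 3.1 and 3.2 become false if $N(n,k)$ is replaced by a number less than $\sum_{i=0}^{n-1}(k-1)^i$. Thus $N(n,2)=n$ is optimal, and for $k\ge3$ the bound is optimal up to the factor $n2^{n-1}$, which does not depend on $k$.

The first example below shows why arcs that are not feasible up to order $k$ are needed. The second shows that Theorem 3.2 is strictly stronger than the earlier conditions.

**Example 3.7** Let $p=\sqrt2$ and $K=K_0\times K_0$, where $K_0$ is the convex power cone $\{(a,b,c):b,c\ge0,\ |a|^p\le bc^{p-1}\}$. Take $X=Q=\mathbb R^3$, $x_0=0$, $k=2$ and

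$$f(x)=x_3-x_1^4,\qquad g(x)=-(x_1,\ x_2+x_3,\ 1;\ x_2,\ x_1^2+x_3,\ 1).$$

The constraints read $|x_1|^p\le x_2+x_3$ and $|x_2|^p\le x_1^2+x_3$. Since $g(0)+\nabla g(0)(0,0,1)\in-\operatorname{int}K$, Robinson's constraint qualification holds, and so does (H1). The points $(s,s^p,0)$, $s>0$, are feasible, so $0$ is not a local minimizer.

Nevertheless, $f$ grows quadratically along every analytic arc $\gamma$, of any multiplicity $m$, with $\varphi(\gamma(t))=o(t^{2m})$. Suppose not. Then $x_3\le o(t^{2m})$, and both constraints hold up to $o(t^{2m})$. The second constraint gives $x_3=O(t^{2m})$ and $x_2=O(t^{pm})$, so $x_1$ has order $m$. The first then gives $x_2\ge ct^{pm}$ with $c>0$. The order of $x_2$ would be the irrational number $pm$, which is impossible.

On the other hand, the feasible sequences $(s_j,s_j^p,0)$ with $s_j\to0^+$ 2-follow $\gamma(t)=(t^2,t^3,0)$. This arc belongs to $\mathcal A_2$ and $D^2f(0,\gamma)=0$. Corollary 3.4(a) gives the correct conclusion $0\notin\operatorname{Strl}(2,f,M)$.

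**Example 3.8** Let $X=Q=\mathbb R^2$ with the Euclidean norm, $K=\mathbb R_+$, $x_0=0$, $k=4$ and

$$f(x)=x_2^2+x_1^4\sin(1/x_1),\qquad g(x)=2x_1^2-x_2,$$

where the last term of $f$ is $0$ for $x_1=0$. The function $f$ is Lipschitz near $0$ but not 4-smooth, and (H1) holds.

In the critical direction $v=(1,0)$ we have $\underline d^4f(0,v)=-1$. For $\mu>0$, the curve $x_2=3x_1^2$ gives $\underline d^4L_\mu(0,v)=-\infty$. So Theorems 3.1 and 3.5 of Jiménez and Novo (2008) do not apply.

Let $\gamma$ be admissible, with tangent $(v_1,v_2)$. Then $D^4g(0,\gamma)\le0$, so $x_2\ge2x_1^2-o(\|x\|^4)$ along every sequence that 4-follows $\gamma$. Hence $\underline D^4f(0,\gamma)=+\infty$ if $v_2\ne0$, and $\underline D^4f(0,\gamma)\ge3$ if $v_2=0$. The value $3$ is attained at $\gamma(t)=(t,2t^2)$. By Theorem 3.2 and Corollary 3.4(b), the origin is a strict local minimizer of order 4, with $\alpha_4=3$.

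## Conclusions

In dimension $n$, polynomial arcs of multiplicity at most $N(n,k)$ play the role at order $k$ that directions play at order one, whatever the cone and the constraint set. They give a sufficient condition for arbitrary data. Under an error bound, they give characterizations in the three situations of Corollary 3.4.

We have not obtained a converse when the objective is nonsmooth and the cone is not polyhedral, and the sufficient conditions still require $X$ to be finite dimensional. The optimal multiplicity for $k\ge3$, and the least $q$ in Theorem 2.4, are not determined here.
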